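\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}

\title{\bf Marginal Regression for Clustered Competing Risks Data with Missing Cause of Failure: Inference for Clusters of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicenter studies with competing risks often have far more patients per center than centers. Inference for the marginal proportional cause-specific hazards model with informative cluster size and missing causes of failure has been justified only for bounded clusters. We study the maximum partial pseudolikelihood estimator when the cluster sizes and the within-cluster dependence are unrestricted and may change with the number of clusters $n$. The variance $\sigma^2$ of the cluster-level influence function may then vanish at any rate. We show that Wald intervals are valid whenever $n\sigma^2\to\infty$ and that this condition cannot be weakened. Multiplier bands for cumulative hazard and cumulative incidence functions are valid when $n\sigma^2\ge(\log n)^{2+\epsilon}$, and the exponent $2$ is optimal for Hall--Wellner bands. Below these thresholds the usual methods can fail badly: in a fixed frailty model with large clusters, a nominal $95\%$ interval has limiting coverage below $2.5\%$. We propose a simple modification of the intervals and bands that is asymptotically valid uniformly over all cluster sizes and dependence structures. It adds a term of order $1/n$ to the width, up to an arbitrarily slowly growing factor, and we prove that a term of this order is unavoidable.
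\end{abstract}

\noindent{\it Keywords:} Clustered data; Competing risks; Confidence bands; Informative cluster size; Large clusters; Missing cause of failure.

\section{Introduction}

Competing risks data from multicenter studies pose several problems at once. Patients from one center have dependent outcomes, the size of a center may be related to those outcomes, and the cause of many failures is never recorded. \citet{Zhou21} handled all three problems under the marginal proportional cause-specific hazards model. Their estimator weights each patient by the inverse of the cluster size and replaces each missing cause by fitted probabilities. They proved that the estimated regression coefficients, cumulative hazards and cumulative incidence functions are asymptotically linear with remainder $o_p(n^{-1/2})$, where $n$ is the number of clusters, and they derived confidence intervals and bands from this expansion. Their theorems concern a fixed distribution with bounded cluster size.

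The HIV study that motivated their work had 24,373 patients in 31 clinics, so the average cluster size was about 25 times the number of clusters. Large clusters may seem harmless here, because the weights keep the contribution of each cluster bounded. The difficulty is that this contribution can become very small. The influence function of a cluster is an average over its $m$ members, and its variance $\sigma^2$ can be of order $1/m$ even when the clusters differ substantially from one another. The leading term of the expansion is then itself $o_p(n^{-1/2})$, and the expansion says nothing about coverage. The analyst does not know in advance whether this happens for a given parameter.

Multiplier bands for marginal hazards models go back to \citet{SL98}. Informative cluster size was addressed by within-cluster resampling in \citet{HSW01} and, for failure times, by inverse size weighting in \citet{Cong07} and \citet{Will08}. The pseudolikelihood for missing causes is due to \citet{BZY20}. For independent subjects with complete failure information, expansions with remainders of order $1/n$, or arbitrarily close to it, were obtained by \citet{MR88} for the Kaplan--Meier estimator and by \citet{LN13} for the Breslow estimator.

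Large clusters have been studied mainly in econometrics. \citet{HL19} treat finite-dimensional estimators under a size condition that reduces to $m=o(n)$ for clusters of equal size. The closest general theory is that of \citet{YTT26}, who study inverse size weighted $Z$-estimators, including function-valued ones, for arbitrary cluster sizes. They work on the $\sqrt n$ scale, and their normality theorem assumes that the covariance of the cluster-averaged score stays bounded away from zero. This excludes the situation described above. It is known from other problems that a degenerate linear term can produce non-Gaussian limits \citep{DX16,Menzel21}, and \citet{LW26} study inference when a second-order remainder is not negligible. We know of no earlier work that determines how much degeneracy the intervals and bands of a marginal hazards model can tolerate, or that gives valid ones under arbitrary degeneracy.

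We address both questions for the estimator of \citet{Zhou21}. First, we remove their bound on the cluster size and their condition that members be identically distributed, and we reduce their remainder to order $1/n$, uniformly in the distribution (Theorem~\ref{thm1}). Second, we give conditions on $n\sigma^2$ alone under which their intervals and bands have the nominal coverage (Theorems~\ref{thm2} and~\ref{thm3}). Third, we construct intervals and bands that need no such condition, and give a lower bound on the length of valid intervals (Theorem~\ref{thm4}). Finally, we show that the condition for intervals is sharp and that the condition for Hall--Wellner bands has the optimal exponent (Theorem~\ref{thm5}). The main tool for the bands is a Gaussian approximation whose error involves no power of $\log n$. It uses the fact that the influence functions can jump upward but can decrease only gradually.

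\section{Methodology}

\subsection{Notation and Assumptions}
\label{ss:notation}

We observe $n$ independent clusters with a common law $P$, which may depend on $n$. Cluster $i$ has a finite random number $M_i\ge1$ of members. A generic member has failure time $T$, cause of failure $J\in\{1,\dots,k\}$, censoring time $U$ and covariates $Z\in\mathbb R^p$. Put $X=T\wedge U$ and $\Delta=I(T\le U)$. Let $R$ indicate that the cause is recorded, with $R=1$ for censored subjects, and let $W$ collect $X$, $Z$ and any auxiliary variables. The observed record is $O=(W,\Delta,R,R\Delta J)$. For $t\in[0,\tau]$, write $N(t)=I(X\le t,\Delta=1)$ and $Y(t)=I(X\ge t)$.

Let $O_{ij}$ be the record of member $j$ of cluster $i$. For a function $g$ of one record, define
\[
\mu_ig=\frac1{M_i}\sum_{j=1}^{M_i}g(O_{ij}),\qquad \Qn g=\frac1n\sum_{i=1}^n\mu_ig,\qquad Qg=E(\mu_1g).
\]
Thus $Q$ is the law of a randomly chosen member of a randomly chosen cluster. If members are identically distributed given the cluster size, $Q$ is their common marginal law.

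All our modelling assumptions concern $Q$. We assume that it is the law of the record of a subject for whom $(T,J)$ and $U$ are independent given $Z$, the cumulative cause-specific hazards on $[0,\tau]$ are
\[
\Lambda_l(t;z)=\Lambda_{0,l}(t)\exp(\beta_{0,l}^Tz),\qquad l=1,\dots,k,
\]
and the cause is missing at random with
\[
\Pr(J=l\mid R,\Delta=1,W)=\pi_l(W,\gamma_0).
\]
Here $\pi_l(\cdot,\gamma)\in[0,1]$ is a parametric model indexed by $\gamma\in\Gamma$. The cumulative incidence functions are
\begin{equation}
F_l(t;z)=\int_0^t\exp\Big\{-\sum_{r=1}^k\Lambda_r(v-;z)\Big\}\,d\Lambda_l(v;z).\label{cif}
\end{equation}
Nothing is assumed about the law of $M_i$, its association with the outcomes, or the dependence among members.

\subsection{Estimation Approach}
\label{ss:est}

The point estimators are those of \citet{Zhou21}. Let $\hat\gamma\in\Gamma$ solve $\Qn\Psi(O,\gamma)=0$, where $\Psi$ is an estimating function for the cause model, such as the complete-case multinomial logistic score. Put
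\[
\tilde N_l(t;\gamma)=\{RI(J=l)+(1-R)\pi_l(W,\gamma)\}N(t).
\]
Then $\hat\beta_l$ solves $G_{n,l}(\beta,\hat\gamma)=0$, where
\[
G_{n,l}(\beta,\gamma)=\Qn\{Z\tilde N_l(\tau;\gamma)\}-\int_0^\tau\frac{\Qn\{ZY(t)e^{\beta^TZ}\}}{\Qn\{Y(t)e^{\beta^TZ}\}}\,d\,\Qn\tilde N_l(t;\gamma),
\]
and
\[
\hat\Lambda_l(t)=\int_0^t\frac{d\,\Qn\tilde N_l(v;\hat\gamma)}{\Qn\{Y(v)e^{\hat\beta_l^TZ}\}},\qquad \hat\Lambda_l(t;z)=\hat\Lambda_l(t)e^{\hat\beta_l^Tz}.
\]
Substitution in \eqref{cif} gives $\hat F_l(t;z)$. Statistics are defined arbitrarily when a root does not exist or a denominator vanishes.

We treat all parameters together. Let $\theta(u)$, $u\in\cU$, range over the three types of quantities
\[
z^T\beta_{0,l},\qquad\Lambda_l(t;z),\qquad F_l(t;z),
\]
for $l\le k$, $t\in[0,\tau]$ and $\|z\|\le K$, with $K$ as in Section~\ref{ss:asymp}. Let $\hat\theta(u)$ be the corresponding estimator. Let $\hat\phi_i(u)$ be its derivative at $w=0$ when $\Qn$ is replaced by $(1-w)\Qn+w\mu_i$, and put $\hat\sigma^2(u)=n^{-1}\sum_i\hat\phi_i(u)^2$. This is the usual sandwich variance estimator.

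Let $\cV\subset\cU$ be countable. By right-continuity in $t$ and continuity in $z$, this covers bands over time intervals and sets of covariate values. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data. A scale function $\hat s$ defines the band
\begin{equation}
\hat\theta(u)\pm\hat c\,\hat s(u)/n,\qquad u\in\cV,\label{band}
\end{equation}
where $\hat c$ is the $1-\alpha$ quantile of $\sup_{u\in\cV}|\sum_i\xi_i\hat\phi_i(u)|/\hat s(u)$ given the data. The choice $\hat s=\sqrt n\hat\sigma$ gives the equal precision band \citep{Nair84}, which is the Wald interval when $\cV$ is a single point. The choice $\hat s=1+\hat\sigma^2$ gives the Hall--Wellner band \citep{HW80}.

We propose the following \emph{modified band}. Choose any $\kappa_n\to\infty$ with $\kappa_n\le\log n$. Compute $\hat c$ with $\hat s=(n\hat\sigma^2+\kappa_n)^{1/2}$ and report
\begin{equation}
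\hat\theta(u)\pm\big\{\hat c+\kappa_n^{-1/4}(1+\hat c)\big\}\left\{\frac{\hat\sigma^2(u)}n+\frac{\kappa_n}{n^2}\right\}^{1/2},\qquad u\in\cV.\label{mod}
\end{equation}
A variance floor and a slightly enlarged critical value were used by \citet{AS13} for moment inequalities. The point here is how small they can be: the floor on the standard error may be arbitrarily close to order $1/n$, however large $\cV$ is.

\subsection{Asymptotic Properties}
\label{ss:asymp}

The proofs of all theorems are in Appendix~\ref{app}. Define $y_l(t)=Q\{Y(t)e^{\beta_{0,l}^TZ}\}$, $e_l(t)=Q\{ZY(t)e^{\beta_{0,l}^TZ}\}/y_l(t)$ and
\[
H_l=\int_0^\tau Q\big[\{Z-e_l(t)\}^{\otimes2}Y(t)e^{\beta_{0,l}^TZ}\big]\,d\Lambda_{0,l}(t).
\]
For $K\ge1$, let $\cP(K)$ be the set of cluster laws that satisfy the assumptions of Section~\ref{ss:notation} and the following conditions for every $l$.
\begin{enumerate}
\item[C1.] $\Lambda_{0,l}$ is continuous, $\Lambda_{0,l}(0)=0$, $\Lambda_{0,l}(\tau)\le K$ and $QY(\tau)\ge1/K$.
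\item[C2.] $\|\beta_{0,l}\|\le K$, and $\|Z\|\le K$ almost surely.
\item[C3.] $\Gamma$ is convex, lies in a ball of radius $K$, and contains the ball of radius $1/K$ about $\gamma_0$. The functions $\pi_l$ and $\Psi$ are twice continuously differentiable in $\gamma$. They and their first two derivatives are bounded by $K$.
\item[C4.] $Q\{\Psi(O,\gamma_0)\mid W,\Delta\}=0$, and $\|Q\Psi(O,\gamma)\|\ge\|\gamma-\gamma_0\|/K$ on $\Gamma$.
\item[C5.] The smallest eigenvalue of $H_l$ is at least $1/K$.
\end{enumerate}
These conditions involve $P$ only through $Q$. Conditions C3 and C4 are more specific than those of \citet{Zhou21}, who use one derivative and assume that $\hat\gamma$ is asymptotically linear. They hold for a correctly specified multinomial logistic model with bounded regressors and nonsingular complete-case information.

The influence functions are those found by \citet{Zhou21}. A dot denotes the derivative in $\gamma$ at $\gamma_0$. For one record, put $\omega=-(Q\dot\Psi)^{-1}\Psi(O,\gamma_0)$, $\tilde M_l(t)=\tilde N_l(t;\gamma_0)-\int_0^tYe^{\beta_{0,l}^TZ}d\Lambda_{0,l}$ and
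\begin{align*}
\varphi^\beta_l&=H_l^{-1}\Big[\int_0^\tau(Z-e_l)\,d\tilde M_l+Q\Big\{(1-R)\int_0^\tau(Z-e_l)\,dN\;\dot\pi_l^T\Big\}\omega\Big],\\
\varphi^\Lambda_l(t)&=\int_0^t\frac{d\tilde M_l}{y_l}-(\varphi^\beta_l)^T\int_0^te_l\,d\Lambda_{0,l}+Q\Big\{(1-R)\dot\pi_l^T\int_0^t\frac{dN}{y_l}\Big\}\omega,\\
\varphi^\Lambda_l(t;z)&=e^{\beta_{0,l}^Tz}\{\varphi^\Lambda_l(t)+z^T\varphi^\beta_l\Lambda_{0,l}(t)\},\\
\varphi^F_l(t;z)&=\int_0^te^{-\sum_r\Lambda_r(v-;z)}\,d\varphi^\Lambda_l(v;z)-\int_0^t\sum_r\varphi^\Lambda_r(v-;z)\,dF_l(v;z).
\end{align*}
Let $\varphi(u)$ be $z^T\varphi^\beta_l$, $\varphi^\Lambda_l(t;z)$ or $\varphi^F_l(t;z)$, according to the type of $u$, and define
\[
\phi_i(u)=\mu_i\varphi(u),\qquad\sigma^2(u)=E\phi_1(u)^2.
\]
By the chain rule, $\hat\phi_i(u)$ is the plug-in version of $\phi_i(u)$.

We write $V_n=O_*(r_n)$ if for every $q>0$ there is a constant $C_q$ such that
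\[
\Pr(|V_n|>xr_n)\le C_q(x^{-q}+n^{-q})\quad\text{for all }x>0,\ n\ge1,\ P\in\cP(K).
\]
Theorem~\ref{thm1} gives expansions for the estimator and for its multiplier process.

\begin{thm}
\label{thm1}
Under the assumptions of Section~\ref{ss:notation} and conditions C1--C5,
\begin{align}
\sup_{u\in\cU}\Big|\hat\theta(u)-\theta(u)-\frac1n\sum_{i=1}^n\phi_i(u)\Big|&=O_*(n^{-1}),\label{e1}\\
\max_{i\le n}\,\sup_{u\in\cU}|\hat\phi_i(u)-\phi_i(u)|&=O_*(n^{-1/2}),\label{e2}\\
\sup_{u\in\cU}\Big|\frac1n\sum_{i=1}^n\xi_i\{\hat\phi_i(u)-\phi_i(u)\}\Big|&=O_*(n^{-1}).\label{e3}
\end{align}
The class $\{\phi_1(u):u\in\cU\}$ is uniformly bounded and is Donsker for every $P\in\cP(K)$.
\end{thm}

For fixed $P$, Theorem~\ref{thm1} and the multiplier central limit theorem \citep{VW96} show that $\sqrt n(\hat\theta-\theta)$ and its multiplier version have the same Gaussian limit. Thus Theorems 2--4 of \citet{Zhou21} hold jointly in $(l,t,z)$, without even a moment condition on the cluster size. For varying $P$, the error of $\hat\theta(u)$ is $O_p\{\sigma(u)/\sqrt n+1/n\}$.

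The next theorem concerns the Wald statistic $\cT_n(u)=\sqrt n\{\hat\theta(u)-\theta(u)\}/\hat\sigma(u)$. Let $\Phi$ be the standard normal distribution function.

\begin{thm}
\label{thm2}
For each $\epsilon\in(0,1/2)$ there is a constant $C$ such that, for all $n$, $P\in\cP(K)$ and $u\in\cU$ with $\sigma(u)>0$,
\[
\sup_x|\Pr\{\cT_n(u)\le x\}-\Phi(x)|\le C\{n\sigma^2(u)\}^{-1/2+\epsilon}.
\]
\end{thm}

Wald intervals are therefore valid whenever $n\sigma^2(u)\to\infty$. Bands need slightly more.

\begin{thm}
\label{thm3}
Let $P_n\in\cP(K)$ and let $\cV_n\subset\cU$ be countable. Put $a_n=n\inf_{\cV_n}\sigma^2$ for the equal precision band and $a_n=n\sup_{\cV_n}\sigma^2$ for the Hall--Wellner band. If $a_n\ge(\log n)^{2+\epsilon}$ for some $\epsilon>0$ and all large $n$, the simultaneous coverage probability of \eqref{band} tends to $1-\alpha$.
\end{thm}

Theorem~\ref{thm3} also holds for bands built on the $\log$ or $\log(-\log)$ scale, provided the values $\theta(u)$ stay in a compact subset of the domain of the transformation.

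To read these conditions in terms of cluster size, suppose that members are independent given $M_i$ and a cluster effect, and that $\varphi(u)$ has conditional variance at least $c>0$ for each member. Then $\sigma^2(u)\ge c/m$, where $m=1/E(M_1^{-1})$ is the harmonic mean size. Intervals are then valid if $m=o(n)$, and bands are valid if $m\le n/(\log n)^{2+\epsilon}$. If differences between clusters keep $\sigma^2$ bounded away from zero, there is no restriction on size.

Theorem~\ref{thm4} removes all conditions on $\sigma$.

\begin{thm}
\label{thm4}
(a) The modified band satisfies
\[
\liminf_{n\to\infty}\ \inf_{P\in\cP(K)}\ \inf_{\cV}\ \Pr\{\text{the band \eqref{mod} contains $\theta(u)$ for all $u\in\cV$}\}\ge1-\alpha.
\]
For a single parameter, its length is $O_p\{\sigma(u)/\sqrt n+\sqrt{\kappa_n}/n\}$. If $n\inf_{\cV_n}\sigma^2/\kappa_n\to\infty$, the ratio of its width to that of the equal precision band tends to one in probability, uniformly on $\cV_n$.

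(b) Let $\alpha<1/2$ and $\|z\|=1$. Let $I_n$ be any interval for $z^T\beta_{0,l}$ whose smallest coverage probability over $\cP(2K)$ is at least $1-\alpha-o(1)$. There is a $c>0$ such that, along every sequence $P_n\in\cP(K)$,
\[
\liminf_{n\to\infty}\Pr\{\mathrm{length}(I_n)\ge c/n\}\ge1/2-\alpha.
\]
If each cluster consists of $m_n$ independent and identically distributed members, $c/n$ can be replaced by $c\{\sigma/\sqrt n+1/n\}$.
\end{thm}

By part (b), no uniformly valid interval shrinks faster than $1/n$ under any law in the model, however many patients each cluster contains. By part (a), this rate is attained up to the factor $\sqrt{\kappa_n}$ when $n\sigma^2$ is bounded. Under the condition of Theorem~\ref{thm3} for equal precision bands, the modification costs nothing asymptotically.

\section{Analytical Examples}
\label{s:ex}

We now examine the unmodified procedures when the conditions of Theorems~\ref{thm2} and~\ref{thm3} fail. All examples start from one law $Q^\circ$, with $k=2$ and $\tau=1/2$. The variables $T$, $J$ and $Z$ are independent and uniform on $(0,1)$, $\{1,2\}$ and $\{-1,1\}$, respectively. There is no censoring and no cause is missing. The cause model is logistic with only an intercept. Hence $\beta_{0,l}=0$, $H_l=1/4$, and C1--C5 hold for some $K$.

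The first example is a frailty model. Fix $d\ge1$. Choose smooth functions $b_1,\dots,b_d$ with compact support in $(0,\tau)$ that are orthonormal in $L_2(0,\tau)$ and orthogonal to $1/(1-t)$. For $x\in[-1,1]^d$, put $B_x=\rho\sum_rx_rb_r$. Let $Q_x$ differ from $Q^\circ$ only in that
\begin{equation}
\Pr(T\le t\mid Z=z,J)=t+(1-t)\int_0^tB_x(v)\,dv+zB_x(t),\qquad t\in[0,1].\label{frail}
\end{equation}
These are distribution functions for a sufficiently small fixed $\rho>0$. Each cluster draws a frailty $x$ uniformly from $\{-1,1\}^d$ and then draws $m$ independent members from $Q_x$. Since \eqref{frail} is affine in $x$, the marginal law is $Q^\circ$, so the marginal model is correctly specified.

\begin{thm}
\label{thm5}
For some $K$, the following hold with all laws in $\cP(K)$.

(a) In the frailty model \eqref{frail}, the coefficient $\beta_{0,1}$ has $\sigma^2=4/m$. Its Wald statistic converges in distribution to $N(0,1)$ if $m/n\to0$, and to $\frac12(\chi^2_d)^{1/2}$ if $m/n\to\infty$.

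(b) For every $a>0$ there is a sequence of laws with cluster size $m_n\sim4n/a$ and $\liminf n\sigma^2\ge a$ along which the Wald statistic for $\beta_{0,1}$ does not converge to $N(0,1)$.

(c) Let $a_n\to\infty$. If $a_n=o\{(\log n)^2\}$, there are laws $P_n$ and sets $\cV_n$ with $n\sup_{\cV_n}\sigma^2\sim a_n$ for which the coverage of the Hall--Wellner band for $F_1(\cdot;0)$ tends to zero. If $a_n=o(\log n)$, the same holds for the equal precision band, with $n\inf_{\cV_n}\sigma^2\sim a_n$.
\end{thm}

In part (a), with $d=30$ and $m/n\to\infty$, the nominal $95\%$ interval has limiting coverage $\Pr(\chi^2_{30}\le4\times1.96^2)<0.025$. The clusters have equal size and the frailty law does not depend on $n$. The failure occurs because the frailty has no first-order effect on $\hat\beta_1$ but has a second-order effect of constant sign. Limits of this form are familiar from Wald tests of singular hypotheses \citep{DX16}. Part (b) shows that no finite lower bound on $n\sigma^2$ ensures asymptotic normality. Part (c) shows that bands can fail completely while every pointwise interval is valid.

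\section{Discussion}

The estimator of \citet{Zhou21} can be used with clusters of any size. The validity of its usual intervals and bands depends on $n\sigma^2$, which compares the first-order sampling error with a second-order error of size $1/n$. The modified band \eqref{mod} is valid whichever of the two dominates, and it uses only quantities that the original method already computes. Our results do not imply that the original analysis of the HIV study is invalid, since differences between clinics may well keep $\sigma^2$ away from zero.

Several questions remain. For equal precision bands we have located the threshold only between $\log n$ and $(\log n)^{2+\epsilon}$. The lower bound of Theorem~\ref{thm4} concerns intervals, and we do not claim that the critical value of the band is optimal. The theory allows any slowly growing $\kappa_n$, but a good finite-sample choice will depend on the scale of the parameter, and we have not studied it numerically. Finally, we have kept the parametric cause model and the assumption that clusters are identically distributed.

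\appendix

\section{Asymptotic Theory Proofs}
\label{app}

The positive constants $C$ and $c$ may change from line to line and do not depend on $n$ or on $P\in\cP(K)$. An event is \emph{negligible} if its probability is $O(n^{-q})$ for every $q$, uniformly in $P$. The $O_*$ notation is unaffected by negligible events and obeys the usual rules for sums and products. A bar denotes an average over clusters. Vectors are treated coordinatewise.

\subsection{Proof of Theorem 1}

For a function $f$ on $[0,\tau]$, let $\|f\|_V$ be $|f(0)|$ plus the total variation of $f$. Split $f$ into monotone parts and integrate over their level sets. This represents $f$ as $\|f\|_V$ times a probability mixture of functions $\pm I_E$, where $E$ is an interval containing $\tau$. Hence, for right-continuous $g$ of bounded variation,
\begin{equation}
\Big\|\int_0^\cdot f\,dg\Big\|_V\le\|f\|_\infty\|g\|_V,\qquad\Big\|\int_0^\cdot f\,dg\Big\|_\infty\le2\|f\|_V\|g\|_\infty.\label{bv}
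\end{equation}

\begin{lem}
\label{l1}
(i) For independent centered processes $f_i$ and $q\ge2$,
\[
\Big(E\Big\|\sum_if_i\Big\|_\infty^q\Big)^{1/q}\le C_q\Big\{\sum_i(E\|f_i\|_V^q)^{2/q}\Big\}^{1/2}.
\]
(ii) Let $(f_i,g_i)$ be i.i.d.\ centered pairs, with $g_i$ right-continuous. If each moment of $\|f_i\|_V+\|g_i\|_V$ is bounded by a constant, then $\|\int_0^\cdot\bar f\,d\bar g\|_\infty=O_*(n^{-1})$.
\end{lem}

\begin{proof}
(i) Symmetrize with random signs $\varepsilon_i$ and condition on the $f_i$. By the mixture representation and Jensen's inequality, it suffices to bound the $L_q$ norm of $\sup_t|\sum_i\varepsilon_i\|f_i\|_VI_{E_i}(t)|$ for fixed intervals $E_i$. The intervals are nested, so this is at most a maximum of partial sums. The inequalities of L\'evy and Khintchine bound its norm by $C_q(\sum_i\|f_i\|_V^2)^{1/2}$. Minkowski's inequality finishes the proof.

(ii) By \eqref{bv}, $\|\sum_i\int f_i\,dg_i\|_\infty$ has $L_q$ norm at most $C_qn$. For the other terms we use a standard decoupling argument \citep{PG99}. The sum over $i\ne j$ is four times the average, over all $B\subset\{1,\dots,n\}$, of $\sum_{j\notin B}\int f_B\,dg_j$, where $f_B=\sum_{i\in B}f_i$. Given $f_B$, the summands are independent and centered, with $V$-norm at most $\|f_B\|_\infty\|g_j\|_V$. Two applications of (i) give the bound $C_qn$.
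\end{proof}

Let $\nabla_i$ denote differentiation of a statistic at $\Qn$ in the direction $\mu_i-\Qn$, so that $\hat\phi_i=\nabla_i\hat\theta$. Call a function-valued statistic $\hat A$ \emph{regular} if there are a nonrandom limit $A$ and i.i.d.\ centered functions $a_i$ of the clusters such that $\|A\|_V+\|a_i\|_V\le C$, $\|\hat A\|_V=O_*(1)$ and
\begin{equation}
\begin{gathered}
\|\hat A-A-\bar a\|_\infty=O_*(n^{-1}),\qquad\max_i\|\nabla_i\hat A-a_i\|_\infty=O_*(n^{-1/2}),\\
\Big\|\frac1n\sum_i\xi_i(\nabla_i\hat A-a_i)\Big\|_\infty=O_*(n^{-1}).
\end{gathered}\label{reg}
\end{equation}
Finite-dimensional statistics are viewed as constant functions. By Lemma~\ref{l1}(i), for a regular statistic the supremum norms of $\hat A-A$, $\overline{\xi a}$ and $\overline{\xi\nabla\hat A}$ are $O_*(n^{-1/2})$.

\begin{lem}
\label{l2}
(a) If $\|g\|_V\le C$, then $\Qn g$ is regular. Sums, left limits and values at $\tau$ of regular statistics are regular.

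(b) Let $\hat A$ be regular. If $h$ and its first two derivatives are bounded on a convex set containing a neighborhood of fixed radius of the range of $A$, then $h(\hat A)$ is regular.

(c) If $\hat A$ and $\hat B$ are regular, and $\hat B$, $B$ and $b_i$ are right-continuous, then $\int_0^\cdot\hat A\,d\hat B$ is regular.

(d) Let $\hat A(\vartheta)$ be indexed by a ball of fixed radius about $\vartheta_0$, and let $\partial$ denote differentiation in $\vartheta$. Suppose that $\hat A(\vartheta_0)$ and $\partial\hat A(\vartheta_0)$ are regular and that, outside a negligible event,
\[
\|\partial^2\hat A(\vartheta)\|_V+\max_i\|\partial^2\nabla_i\hat A(\vartheta)\|_\infty\le C
\]
on the ball. If $\hat\vartheta$ is regular with limit $\vartheta_0$, then $\hat A(\hat\vartheta)$ is regular.

(e) Let the family in (d) be vector-valued, with the dimension of $\vartheta$. Suppose that $\hat A(\vartheta_0)$ has limit zero and that the limit $\dot A$ of $\partial\hat A(\vartheta_0)$ satisfies $\|\dot A^{-1}\|\le C$. Outside a negligible event, $\hat A$ has a unique root in a smaller ball of fixed radius, and this root is regular.
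\end{lem}

\begin{proof}
(a) Take $a_i=\mu_ig-Qg$. Then $\nabla_i\Qn g-a_i=-\bar a$, and Lemma~\ref{l1}(i) applies. The other claims are immediate.

(b) Taylor's theorem gives the first bound in \eqref{reg}, with influence function $h'(A)a_i$. The other two follow from
\[
\nabla_ih(\hat A)-h'(A)a_i=h'(\hat A)(\nabla_i\hat A-a_i)+\{h'(\hat A)-h'(A)\}a_i.
\]
The $V$-norm bounds hold because $h$ and $h'$ are Lipschitz.

(c) The influence function is $\int a_i\,dB+\int A\,db_i$, and the $V$-norm bounds follow from \eqref{bv}. Write
\[
\int\hat A\,d\hat B-\int A\,dB=\int(\hat A-A)\,dB+\int A\,d(\hat B-B)+\int(\hat A-A)\,d(\hat B-B).
\]
By \eqref{bv}, replacing $\hat A-A$ by $\bar a$ and then $\hat B-B$ by $\bar b$ costs $O_*(n^{-1})$. Lemma~\ref{l1}(ii) bounds $\int\bar a\,d\bar b$. Next, the derivative $\nabla_i\int\hat A\,d\hat B$ minus the influence function equals
\[
\int(\nabla_i\hat A-a_i)\,d\hat B+\int\hat A\,d(\nabla_i\hat B-b_i)+\int a_i\,d(\hat B-B)+\int(\hat A-A)\,db_i.
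\]
By \eqref{bv}, each term is $O_*(n^{-1/2})$, uniformly in $i$. Multiply by $\xi_i$ and average. The first two terms become $O_*(n^{-1})$. The last two become $\int\overline{\xi a}\,d\bar b+\int\bar a\,d\,\overline{\xi b}+O_*(n^{-1})$, to which Lemma~\ref{l1}(ii) applies.

(d) Put $\hat d=\hat\vartheta-\vartheta_0$ and write $\hat A(\hat\vartheta)=\hat A(\vartheta_0)+\partial\hat A(\vartheta_0)\hat d+r(\hat\vartheta)$, where $r$ is the Taylor remainder. The first two terms are regular by (b), and $\|r(\hat\vartheta)\|_V=O_*(n^{-1})$. The derivative of $r(\hat\vartheta)$ is $(\nabla_ir)(\hat\vartheta)+\partial r(\hat\vartheta)\nabla_i\hat\vartheta$. Its first term is $O_*(n^{-1})$, uniformly in $i$. The factor $\partial r(\hat\vartheta)$ is $O_*(n^{-1/2})$ and does not depend on $i$. Hence $r(\hat\vartheta)$ is regular, with zero limit and zero influence function.

(e) Outside a negligible event, $\vartheta\mapsto\vartheta-\dot A^{-1}\hat A(\vartheta)$ maps a small fixed ball into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies $\|\hat d\|\le2\|\dot A^{-1}\hat A(\vartheta_0)\|=O_*(n^{-1/2})$. Taylor's theorem then gives $\hat d=-\dot A^{-1}\bar a+O_*(n^{-1})$. Implicit differentiation gives, uniformly in $i$,
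\[
\nabla_i\hat\vartheta=-\{\partial\hat A(\hat\vartheta)\}^{-1}\big\{\nabla_i\hat A(\vartheta_0)+\nabla_i\partial\hat A(\vartheta_0)\hat d+O_*(n^{-1})\big\}.
\]
The inverse matrix is $\dot A^{-1}+O_*(n^{-1/2})$ and does not depend on $i$. The multiplier averages of $\nabla_i\hat A(\vartheta_0)$ and $\nabla_i\partial\hat A(\vartheta_0)$ are $O_*(n^{-1/2})$. This proves the other two bounds in \eqref{reg}.
\end{proof}

We apply the lemma with $\vartheta=(\gamma,\beta_1,\dots,\beta_k)$. By Hoeffding's inequality, $\Qn Y(\tau)\ge1/(2K)$ outside a negligible event. By C2 and C3, the derivative bound in (d) then holds for $\Qn\Psi$, for $G_{n,l}$ and for the integral defining $\hat\Lambda_l$, all viewed as functions of $\vartheta$. Their values and first derivatives at $\vartheta_0$ are regular by (a)--(c).

Missingness at random and independent censoring give, for bounded $g$,
\[
Q\{g(Z)\,d\tilde N_l(t;\gamma_0)\}=Q\{g(Z)Y(t)e^{\beta_{0,l}^TZ}\}\,d\Lambda_{0,l}(t).
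\]
Hence, at $\vartheta_0$, the stacked estimating function has limit zero and the integral has limit $\Lambda_{0,l}$. The limiting Jacobian is block triangular with diagonal blocks $Q\dot\Psi,-H_1,\dots,-H_k$, and its inverse is bounded by C4 and C5. Part (e) therefore provides a regular local root.

This root is the estimator, outside a negligible event. Indeed, C4 and Hoeffding's inequality on a finite net of $\Gamma$ place every root of $\Qn\Psi$ in any given small ball about $\gamma_0$, where the root is unique by (e). Also, $G_{n,l}(\cdot,\hat\gamma)$ is the gradient of a concave function that is strictly concave near the local root, so it has no other root. Thus $\hat\beta_l$ is regular. So are $\hat\Lambda_l$ by (d), $\hat\Lambda_l(\cdot;z)$ by (b), and $\hat F_l(\cdot;z)$ by (b) and (c). The lemma produces influence functions by the chain rule, which gives the formulas of Section~\ref{ss:asymp}.

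It remains to make the bounds uniform in $z$. The arguments for (b) and (c) are pathwise, except for the three uses of Lemma~\ref{l1}(ii). In the integral defining $\hat F_l(\cdot;z)$, both $a_i$ and $b_i$ are linear combinations of finitely many processes that do not depend on $z$. The coefficients are bounded scalars for $b_i$, and nonrandom functions $h_z$ with $\|h_z\|_V\le C$ for $a_i$. By \eqref{bv},
\[
\Big\|\int h_z\bar f\,d\bar g\Big\|_\infty\le2\|h_z\|_V\Big\|\int\bar f\,d\bar g\Big\|_\infty,
\]
so finitely many uses of Lemma~\ref{l1}(ii) cover all $z$. This proves \eqref{e1}--\eqref{e3}.

We next record the structure of the influence functions. Write $\phi$ for a generic $\phi_i$, and put $\Lambda_+=\sum_l\Lambda_{0,l}$. For a fixed type and cause,
\begin{equation}
\begin{gathered}
|\phi(t,z)|\le C_0,\qquad|\phi(t,z)-\phi(t,z')|\le C\|z-z'\|,\\
t\mapsto\phi(t,z)+C\Lambda_+(t)\ \text{is nondecreasing},
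\end{gathered}\label{mono}
\end{equation}
where $C_0\ge1$ is a constant. The first two claims follow directly from the formulas. For the third, the term $\int_0^td\tilde N_l/y_l$ in $\varphi_l^\Lambda(t)$ is nondecreasing. All its other terms have increments bounded by those of $C\Lambda_+$, because $d\,QN\le C\,d\Lambda_+$. The property passes to $\varphi^\Lambda_l(t;z)$. It passes to $\varphi^F_l$ because the first integrand there lies in $[0,1]$, the second is bounded, and $dF_l\le C\,d\Lambda_+$. Averaging over a cluster preserves it.

Given $\cV\subset\cU$ and a nonrandom $s:\cV\to[1,\infty)$, put $f=\phi/s$ and $\|f\|=\sup_\cV|f|$. For $I\subset\cV$, put $\osc_I=\sup_{u,v\in I}|f(u)-f(v)|$.

\begin{lem}
\label{l3}
(i) Let $\Pi$ be a measure on clusters satisfying \eqref{mono}, with total mass at most $w\ge1$, and let $r\in(0,1)$. Then $\cV$ has a partition into at most $(Cw/r)^C$ cells $I$ with $\Pi\osc_I\le r$.

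(ii) If $\cV$ is countable and $s^2\ge n\sigma^2$, then $nP(\|f\|>\eta)\le\eta^{-C}$ for $0<\eta\le1/2$.
\end{lem}

\begin{proof}
(i) Put $r'=cr/w$. Group the indices by type and cause, and by the values of $z$, $1/s$ and $\Lambda_+(t)$ to within $r'$. In each group fix one covariate value $z'$ and put $g(t)=\phi(t,z')+C\Lambda_+(t)$. Subdivide the group by the value of $\Pi g(t)$ to within $wr'$. On each cell, $\osc_I$ is at most $Cr'$ plus the oscillation of $g$. Since $g$ is monotone, the latter has integral at most $wr'$.

(ii) It suffices to treat finite $\cV$. If $|f(u)|>\eta$, then $|\phi(u)|>\eta$ and $s(u)\le C_0/\eta$. On the set $\{s\le C_0/\eta\}$ we have $n\sigma^2\le C_0^2\eta^{-2}$. Cut this set into at most $C\eta^{-p-1}$ cells in which the type and cause are fixed and $z$ and $\Lambda_+(t)$ vary by at most $c\eta$. Let $u^-$ and $u^+$ have the smallest and largest time in a cell. By \eqref{mono},
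\[
\phi(u^-)-\eta/2\le\phi(u)\le\phi(u^+)+\eta/2
\]
throughout the cell. So $\|f\|>\eta$ forces $|\phi(u^\pm)|>\eta/2$ at one of these points. Chebyshev's inequality gives $nP(\|f\|>\eta)\le C\eta^{-p-5}$.
\end{proof}

Part (i), with $s=1$ and $\Pi=P$, gives polynomial bracketing numbers for the bounded class $\{\phi(u):u\in\cU\}$. This class is therefore Donsker, and Theorem~\ref{thm1} is proved.

\subsection{Proof of Theorem 2}

Put $a=n\sigma^2(u)\le Cn$. We may assume that $a$ exceeds a large constant. Let $S=a^{-1/2}\sum_i\phi_i(u)$. Since $E|\phi(u)|^3\le C\sigma^2(u)$, the Berry--Esseen theorem bounds the Kolmogorov distance between $S$ and $N(0,1)$ by $Ca^{-1/2}$.

Bernstein's inequality gives $S=O_*(1)$ and $\sum_i\phi_i(u)^2=a+O_*(\sqrt a)$. By \eqref{e2} and the triangle inequality in $\mathbb R^n$, $\sqrt n\hat\sigma(u)=\sqrt a+O_*(1)$. By \eqref{e1},
\[
\cT_n(u)=\frac{\sqrt a\,S+O_*(1)}{\sqrt a+O_*(1)}.
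\]
Outside an event of probability $Ca^{-1/2}$, $S$ and both $O_*(1)$ terms are at most $a^{\epsilon/2}$ in absolute value. Then $|\cT_n(u)-S|\le Ca^{\epsilon-1/2}$. The theorem follows because $\Phi$ is Lipschitz.

\subsection{Proof of Theorem 3}

We use three known results in $\mathbb R^d$, $d\ge2$. They are Theorem 3.1, Proposition 3.2 and Proposition 3.1 in \citet{CCKK23}. The first two are from \citet{CCKK22}, and the third is Nazarov's inequality.
\begin{enumerate}
\item[G1.] Let $V_1,\dots,V_{n'}$ be i.i.d.\ centered vectors whose coordinates have variance one and satisfy $E\exp(|V_{1j}|/B)\le2$ and $EV_{1j}^4\le4B^2$, where $B\ge1$ and $n'\ge2$. The probabilities of any rectangle under $n'^{-1/2}\sum_iV_i$ and under the centered Gaussian law with the same covariance differ by at most $C\{B^2\log^5(dn')/n'\}^{1/4}$.
\item[G2.] Suppose that two centered Gaussian vectors have covariances differing entrywise by at most $r$, and that one has unit variances. Their rectangle probabilities differ by at most $C\sqrt r\log d$.
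\item[G3.] If all coordinates of a Gaussian vector have standard deviation at least $v$, its maximum lies in $(x,x+r]$ with probability at most $(r/v)(\sqrt{2\log d}+2)$.
\end{enumerate}
Applied directly, G1 would require $n\sigma^2$ to dominate $(\log n)^5$. The next lemma avoids this loss by sorting the clusters according to the size of their influence. By Lemma~\ref{l3}(ii), the expected number of clusters with influence above a given level is bounded independently of $n$.

\begin{lem}
\label{l4}
Let $P_n\in\cP(K)$, let $\cV_n$ be countable, and suppose that $s\ge\max(\sqrt n\sigma,C_0/b)$ on $\cV_n$, where $(\log n)^{-2}\le b=b_n\to0$. Fix $\nu\in(0,1)$ and put $\delta=b^{1-\nu}$. Let $f_i=\phi_i/s$, $S=\sum_if_i$ and $S^*=\sum_i\xi_if_i$, and let $\G$ be centered Gaussian with the covariance of $S$. Then
\begin{equation}
\Big\|\sum_if_i^2-nEf_1^2\Big\|=o_p(\delta),\label{var}
\end{equation}
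and, uniformly in $x$,
\begin{equation}
\Pr(\|\G\|\le x-\delta)-o(1)\le\Pr(\|S\|\le x)\le\Pr(\|\G\|\le x+\delta)+o(1).\label{levy}
\end{equation}
The same inequalities hold for the law of $\|S^*\|$ given the data, with $o_p(1)$ in place of $o(1)$.
\end{lem}

\begin{proof}
Note that $\|f\|\le b$. For $j\ge0$, put $\eta_j=b2^{-j}$ and let $E_j=\{\eta_j/2<\|f\|\le\eta_j\}$. Let $\Pi_j$ be the restriction of $nP_n$ to $E_j$, and let $\hat\Pi_j$ be the counting measure of the observed clusters in $E_j$. Let $\Pi_j'$ be independent Poisson point processes with intensities $\Pi_j$. Define
\[
S_j=(\Pi_j'-\Pi_j)f,\qquad S_j^*=\sum_{i:\ \text{cluster }i\in E_j}\xi_if_i,
\]
and let $\G_j$ be independent centered Gaussian processes with covariances $\Sigma_j(u,v)=\Pi_j\{f(u)f(v)\}$. Given the data, the $S_j^*$ are independent and Gaussian with covariances $\hat\Sigma_j(u,v)=\hat\Pi_j\{f(u)f(v)\}$, and they sum to $S^*$. Since $Ef=0$, $\sum_j\G_j$ has the law of $\G$. For the same reason, $\sum_jS_j$ has the law of $S'=\sum_{i\le\mathcal N}f_i$, where $\mathcal N$ is an independent Poisson variable with mean $n$.

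In Steps 1--3, fix $j$ and write $\eta=\eta_j$ and $L=\log(1/\eta)$.

\emph{Step 1: a partition whose size depends only on $\eta$.} By Lemma~\ref{l3}, $\Pi_j$ has mass at most $\eta^{-C}$, and there is a partition into $d\le\eta^{-C}$ cells with $\Pi_j\osc_I\le\eta$. Choose a point $u_I$ in each cell. On $E_j$ we have $\osc_I\le2\eta$. For $\Pi=\hat\Pi_j$ or $\Pi=\Pi_j'$, it follows that
\[
E\exp\{\Pi\osc_I/(2\eta)\}\le\exp\{(e-1)\Pi_j\osc_I/(2\eta)\}\le e.
\]
Hence, with probability at least $1-\eta$,
\begin{equation}
\max_I\Pi\osc_I\le C\eta L.\label{osc}
\end{equation}
By the inequalities of Markov and Bernstein, with probability at least $1-C\eta$ the mass of $\hat\Pi_j$ is at most $\eta^{-C}$ and
\begin{equation}
|\hat\Sigma_j(u,v)-\Sigma_j(u,v)|\le C\eta\{L\Sigma_j(u,u)\}^{1/2}+C\eta^2L\label{cov}
\end{equation}
for all chosen points $u,v$.

Call the data \emph{good} if these three bounds for $\hat\Pi_j$ hold for every $j$. This has probability at least $1-Cb$. For good data, \eqref{osc}, \eqref{cov} and $\Sigma_j(u,u)\le1$ give $|\hat\Sigma_j(u,u)-\Sigma_j(u,u)|\le C\eta\sqrt L$ for all $u\in\cV_n$. Summing over $j$ proves \eqref{var}. Statements about $S^*_j$ below are conditional on good data.

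\emph{Step 2: discretization.} With probability at least $1-C\eta$, each of $S_j$, $\G_j$ and $S_j^*$ differs on every cell $I$ from its value at $u_I$ by at most $C\eta L$. For $S_j$ this follows from \eqref{osc}. For the Gaussian processes, take $\Pi=\Pi_j$ or $\hat\Pi_j$. The increments within cells have variance at most $2\eta\,\Pi\osc_I\le C\eta^2L$. By Lemma~\ref{l3}(i), the covering numbers in $L_2(\Pi)$ at radius $r<1$ are at most $\{C/(r\eta)\}^C$. Dudley's inequality bounds the expected largest increment by $C\eta L$, and Gaussian concentration gives the claim.

\emph{Step 3: comparison for one class.} Restrict the three processes to the $d$ chosen points. Add to each an independent $N(0,\rho^2I_d)$ vector, where $\rho=\eta^{1-\nu/2}$. This vector has maximum norm at most $C\rho\sqrt L$ with probability at least $1-\eta$. Then divide coordinate $u$ by $v_u=\{\Sigma_j(u,u)+\rho^2\}^{1/2}$, which maps rectangles to rectangles.

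Choose an integer $n'\le\eta^{-C}$ exceeding both $\eta^{-\nu}$ and the mass of $\Pi_j$. The sum of $S_j$ and the noise is a sum of $n'$ i.i.d.\ vectors. Each is a compensated compound Poisson vector with rate at most one and jumps bounded by $\eta$, plus Gaussian noise with standard deviation at most $\eta$. After multiplication by $\sqrt{n'}/v_u$, a coordinate has variance one and meets the exponential condition of G1 with $B=C\sqrt{n'}\eta/\rho\ge1$. Its fourth moment is
\[
n'\,\Pi_jf(u)^4/v_u^4+3\le n'\eta^2/\rho^2+3\le4B^2.
\]
So G1 compares the smoothed versions of $S_j$ and $\G_j$ with error $C(\eta^\nu L^5)^{1/4}$. By \eqref{cov}, the rescaled covariances of the smoothed $S_j^*$ and $\G_j$ differ by at most $C\eta^{\nu/2}L$. So G2 compares these two with error $C\eta^{\nu/4}L^{3/2}$.

Now remove the noise and use Step 2. For any finite $\cV'\subset\cV_n$ and any functions $g_1,g_2$ on $\cV'$,
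\begin{equation}
\Pr(g_1\le S_j\le g_2\text{ on }\cV')\le\Pr(g_1-\delta_j\le\G_j\le g_2+\delta_j\text{ on }\cV')+r_j,\label{one}
\end{equation}
where $\delta_j=C\eta^{1-\nu/2}\sqrt L$ and $r_j=C\eta^{\nu/4}L^{3/2}$. The same holds with $S_j$ and $\G_j$ interchanged, and with $S_j^*$ in place of $S_j$.

\emph{Step 4: combining the classes.} Replace the $S_j$ by the $\G_j$ one at a time, conditioning on all the other summands. These only shift $g_1$ and $g_2$, so \eqref{one} applies at each step. The total errors are $\sum_j\delta_j=o(\delta)$ and $\sum_jr_j=o(1)$. On $\cV'$, the tails of the series tend to zero in $L_2$, so we may pass to the infinite sums. The bounds and the good event do not depend on $\cV'$, so we may then let $\cV'$ increase to $\cV_n$. The same argument works in the reverse direction and for $S^*$. This proves \eqref{levy} for $S^*$ and $S'$, with $\delta/2$ in place of $\delta$.

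\emph{Step 5: removing the Poisson sample size.} With probability tending to one, $n_1=|\mathcal N-n|\le n^{2/3}$. Given $\mathcal N$, the difference $S-S'$ is, up to sign, a sum of $n_1$ independent copies of $f$. Take $\eta=n^{-c}$, with $c\le1/6$ so small that Lemma~\ref{l3}(ii) gives $nP_n(\|f\|>\eta)\le n^{1/6}$. With probability at least $1-n^{-1/6}$, every copy equals its truncation $fI(\|f\|\le\eta)$. At each $u$, the sum of the truncations has mean at most $n^{-1/6}$ in absolute value and variance at most $n^{-1/3}$.

Apply Lemma~\ref{l3}(i) with $\Pi=n_1P_n$ and $r=\eta$, which gives at most $n^C$ cells. Use Bernstein's inequality at one point of each cell and the argument for \eqref{osc} within cells. This yields $\|S-S'\|=O_p(n^{-c}\log n)=o_p(\delta)$ and completes the proof.
\end{proof}

We apply the lemma to all three bands, with the following choices.
\begin{itemize}
\item For the equal precision band, take $s=\sqrt n\sigma$. For the Hall--Wellner band, take $s=\sqrt{a_n}(1+\sigma^2)$ and multiply $\hat s$ by $\sqrt{a_n}$, which does not change the band. In both cases we may assume $\epsilon\le1$. Take $b=C_0(\log n)^{-1-\epsilon/2}$, and take $\nu$ so small that $\delta\log n\to0$.
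\item For the modified band, take $s=(n\sigma^2+\kappa_n)^{1/2}$, $b=C_0\kappa_n^{-1/2}$ and $\nu=1/4$. Then $\delta=o(\kappa_n^{-1/4})$.
\end{itemize}
By \eqref{e2}, $\sqrt n\hat\sigma/s=(\sum_if_i^2)^{1/2}+O_p(b)$ uniformly on $\cV_n$. Together with \eqref{var}, this gives $\|n(\hat\sigma^2-\sigma^2)/s^2\|=o_p(\delta)$. In each case it follows that
\begin{equation}
\|\hat s/s-1\|=o_p(\delta).\label{scale}
\end{equation}
For the Hall--Wellner band this step uses $s^2\le Cn$.

Put $\cT=\|n(\hat\theta-\theta)/\hat s\|$ and $\cT^*=\|\sum_i\xi_i\hat\phi_i/\hat s\|$. By \eqref{e1}, \eqref{e3} and \eqref{scale},
\[
\log(1+\cT)=\log(1+\|S\|)+o_p(\delta),\qquad\log(1+\cT^*)=\log(1+\|S^*\|)+o_p(\delta).
\]
Let $\cH_n$ be the distribution function of $\log(1+\|\G\|)$. Lemma~\ref{l4} gives, uniformly in $y$,
\begin{equation}
\cH_n(y-2\delta)-o(1)\le\Pr\{\log(1+\cT)\le y\}\le\cH_n(y+2\delta)+o(1),\label{key}
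\end{equation}
and the same for $\cT^*$ given the data, with errors $o_p(1)$.

For the two bands of Theorem~\ref{thm3}, we claim that
\begin{equation}
\sup_y\{\cH_n(y+2\delta)-\cH_n(y-2\delta)\}\to0.\label{anti}
\end{equation}
Lemma~\ref{l3}(i) with $\Pi=nP_n$ and $r=n^{-4}$, together with Dudley's inequality, shows that $\|\G\|$ is within $o_p(n^{-1})$ of the maximum $V$ of $|\G|$ over at most $d=\lceil n^C\rceil$ points. Fix $x>0$. The coordinates with standard deviation at most $x/\{2\sqrt{\log(2d)}\}$ all lie in $[-x,x]$ with probability at least $1-1/d$. Applying G3 to the others and their negatives gives
\[
\Pr\{x<V\le x(1+r)\}\le1/d+Cr\log n,\qquad r>0.
\]
Since $\delta\log n\to0$, this proves \eqref{anti} over $y\ge y_0$, for each fixed $y_0\in(0,1)$. Some coordinate of $\G$ has variance at least $c$, so $\cH_n(2y_0)\le Cy_0$. Letting $y_0\to0$ proves \eqref{anti}.

By \eqref{key} and \eqref{anti}, the distribution functions of $\log(1+\cT)$ and, conditionally, of $\log(1+\cT^*)$ are uniformly close to $\cH_n$, whose largest jump tends to zero. For each small fixed $r>0$, $\log(1+\hat c)$ therefore lies between the $1-\alpha-r$ and $1-\alpha+r$ quantiles of $\cH_n$ with probability tending to one. Hence $\Pr(\cT\le\hat c)\to1-\alpha$. Finally, the transformations mentioned after the theorem multiply $\cT$ by $1+O_p(n^{-1/2})$, by the mean value theorem, and this does not affect \eqref{key}.

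\subsection{Proof of Theorem 4}

(a) It suffices to argue along arbitrary sequences $P_n$ and $\cV_n$. Fix a small $r>0$ and let $y_n$ be the $1-\alpha-r$ quantile of $\cH_n$. The conditional version of \eqref{key} gives $\cH_n\{\log(1+\hat c)+2\delta\}\ge1-\alpha-o_p(1)$. So $\log(1+\hat c)\ge y_n-2\delta$ with probability tending to one. The critical value $\hat c^+=\hat c+\kappa_n^{-1/4}(1+\hat c)$ then satisfies
\[
\log(1+\hat c^+)=\log(1+\hat c)+\log(1+\kappa_n^{-1/4})\ge y_n+2\delta
\]
for large $n$. By \eqref{key}, the coverage is at least $\cH_n(y_n)-o(1)\ge1-\alpha-r-o(1)$.

For a single parameter, $\hat c\le\Phi^{-1}(1-\alpha/2)$, and \eqref{scale} gives the length. If $n\inf\sigma^2/\kappa_n\to\infty$, then \eqref{scale} shows that the ratio of the modified and equal precision scale functions tends uniformly to one. The ratio of the two quantiles $\hat c$ then tends to one as well. The equal precision quantile is at least $\Phi^{-1}(1-\alpha/2)$, so $\hat c^+/\hat c\to1$ in probability.

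(b) We use a contamination argument in the spirit of \citet{BS56}. The next lemma carries it out within the marginal model.

\begin{lem}
\label{l5}
There is a $c_0>0$ with the following property. Let $P\in\cP(K)$, $w\in(0,1]$, and $v=(v_0,v_1)\in\mathbb R\times\mathbb R^p$ with $\|v\|\le c_0w$. Then there is a $P'\in\cP(2K)$ with $P'\ge(1-w)P$, with the same law of the cluster size, and with parameters $\beta_{0,l}+v_1$ and $e^{v_0}\Lambda_{0,l}$. The functions $\varphi(u)$ under $P'$ and $P$ differ uniformly by at most $C\|v\|$.
\end{lem}

\begin{proof}
Put $\zeta=v_0+v_1^TZ$. Multiply all cause-specific hazards on $[0,\tau]$ by $e^\zeta$. Keep the law of $(Z,U)$, and keep the conditional law of the record given $(X,\Delta,\Delta J,Z)$. The resulting law $Q^v$ has density
\[
\ell_v=\exp\Big\{\zeta N(\tau)-(e^\zeta-1)\sum_l\Lambda_l(X\wedge\tau;Z)\Big\}
\]
with respect to $Q$, and $|\ell_v-1|\le C\|v\|$. Since $\ell_v$ is a function of $(W,\Delta)$, missingness at random, the cause model and the first part of C4 are preserved. Moreover,
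\[
\|(Q^v-Q)\Psi(O,\gamma)\|=\big\|Q[(\ell_v-1)\{\Psi(O,\gamma)-\Psi(O,\gamma_0)\}]\big\|\le C\|v\|\|\gamma-\gamma_0\|.
\]
The other quantities in C1--C5 and in the formulas for $\varphi$ change by $O(\|v\|)$. So, for small $c_0$, the conditions hold with constant $2K$, and $Q''=Q+(Q^v-Q)/w$ is a probability measure. Let $P''$ have the same law of the cluster size as $P$, with independent members drawn from $Q''$. Then $P'=(1-w)P+wP''$ has marginal law $Q^v$.
\end{proof}

Put $\lambda=1/2-\alpha$, and apply the lemma with $w=\lambda/n$, $v_0=0$ and $v_1=c_0wz$. The laws of the two samples are within $\lambda$ in total variation, and their parameters differ by $c_0\lambda/n$. Under $P_n$, the interval contains both parameters with probability at least $1-2\alpha-\lambda-o(1)=1/2-\alpha-o(1)$. This proves the first claim.

For independent members, also compare $P_n$ with the law under which all $nm_n$ members are drawn independently from $Q^v$, with $v_0=0$ and $v_1=cz/\sqrt{nm_n}$. The chi-squared divergence between the samples is at most $(1+C\|v\|^2)^{nm_n}-1$, which is below $\lambda^2$ for small $c$. The same argument gives the lower bound $c/\sqrt{nm_n}$. Since $\sigma^2\le C/m_n$, taking the larger of the two bounds for each $n$ proves the second claim.

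\subsection{Proof of Theorem 5}

We first compare a large cluster with its conditional law. In the examples, the statistics depend on cluster $i$ only through the functions $\mu_i\{I(Z=z,J=l)N(\cdot)\}$ and $\mu_i\{I(Z=z)Y(\cdot)\}$, which have bounded $V$-norm. By \eqref{bv}, the score and its derivative in $\beta$ are Lipschitz, in the supremum norm, in the averages of these functions near their values under $Q^\circ$. As $H_l>0$, the same holds for $\hat\beta_l$, and then by \eqref{bv} for $\hat\theta$. Likewise, $\hat\phi_i$ is Lipschitz in these averages and in the functions of cluster $i$.

Suppose that, given a cluster effect, the $m$ members of cluster $i$ are independent with law $Q_i$, and that the marginal law is $Q^\circ$. Let $\tilde\theta$ and $\tilde\phi_i$ be computed with $Q_i$ in place of $\mu_i$. Apply Lemma~\ref{l1}(i) conditionally on the effects. The root mean square error is $O\{(nm)^{-1/2}\}$ for the averages and $O(m^{-1/2})$ for each cluster. Hence, uniformly in $u$,
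\begin{equation}
n|\hat\theta-\tilde\theta|+\Big\{\sum_i(\hat\phi_i-\tilde\phi_i)^2\Big\}^{1/2}=O_p(\sqrt{n/m}).\label{lim}
\end{equation}

(a) Under $Q_x$, the survival function averaged over $Z$ is $D_x(t)=(1-t)\{1-\int_0^tB_x\}$, and the mean of $Z$ among those at risk is $-B_x/D_x$. The score for cause 1 at $\beta=0$ is therefore
\begin{align*}
\frac12B_x(\tau)-\frac12\int_0^\tau B_x\,d\log D_x&=\frac12\int_0^\tau\Big\{\frac{B_x(t)}{1-t}+\frac{B_x(t)^2}{1-\int_0^tB_x}\Big\}dt\\
&=\frac12\rho^2\|x\|^2+O(\|x\|^3).
\end{align*}
The score is smooth in $(\beta,x)$, and its derivative in $\beta$ at the origin is $-1/4$. So its root $\beta(x)$ is smooth near zero, with
\[
\beta(x)=2\rho^2\|x\|^2+O(\|x\|^3),\qquad\partial\beta(x)=4\rho^2x+O(\|x\|^2).
\]
The mean $Q_x\varphi_1^\beta$ is the directional derivative $\partial\beta(0)^Tx=0$. Hence $\sigma^2=Q^\circ(\varphi_1^\beta)^2/m=H_1^{-1}/m=4/m$, and Theorem~\ref{thm2} gives the normal limit when $m/n\to0$.

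Let $x_i$ be the frailties. The average of the $Q_{x_i}$ is $Q_{\bar x}$, so $\tilde\beta_1=\beta(\bar x)$ and $\tilde\phi_i=\partial\beta(\bar x)^T(x_i-\bar x)$. If $m/n\to\infty$, then \eqref{lim} gives
\[
n\hat\beta_1=2\rho^2\|\sqrt n\bar x\|^2+o_p(1),\qquad\sqrt n\hat\sigma=4\rho^2\|\sqrt n\bar x\|+o_p(1).
\]
Their ratio converges in distribution to $\frac12(\chi_d^2)^{1/2}$.

(b) Let $P_n$ have $m_n=\lceil4n/a\rceil$ independent members from $Q^\circ$, so that $n\sigma^2\to a$. Apply Theorem~\ref{thm1} to the $nm_n$ subjects, viewed as clusters of size one. It shows that $n\hat\beta_1$ converges in distribution to $N(0,a)$ and that $\max_i|\hat\phi_i-\phi_i|=O_p(n^{-1})$. Since $nE\phi_1^4\le Cn/m_n^2\to0$, we also have $n\hat\sigma^2\to a$ in probability.

Take $P_n'$ from Lemma~\ref{l5} with $w=1/n$, $v_0=0$ and $v_1=c_0/n$. Because $P_n'\ge(1-1/n)P_n$ and the influence function changes by $O(1/n)$, we have $\liminf n\sigma^2\ge a$ under $P_n'$. The law of the sample under $P_n'$ dominates $(1-1/n)^n$ times its law under $P_n$. So, under $P_n'$,
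\[
\liminf_n\Pr(\cT_n\le-x)\ge e^{-1}\Phi(-x+c_0/\sqrt a).
\]
The right side exceeds $\Phi(-x)$ for large $x$.

(c) Let $d=\lfloor n^{1/4}\rfloor$. Cut $[1/4,1/2]$ into $d+1$ equal intervals with midpoints $t_0,\dots,t_d$, and let $g_r$ be the tent function of height one on the $r$th interval. For the Hall--Wellner band, put $h_0=a_n$ and $h_1=\dots=h_d=h=\sqrt{a_n}$, and let $\cV_n$ index $F_1(t_r;0)$ for $0\le r\le d$. For the equal precision band, put $h_0=0$ and $h_1=\dots=h_d=h=a_n$, and omit $t_0$. In both cases $h\to\infty$ and $h=o(\log n)$.

Under $P_n$, cluster $i$ draws independent random signs $x_{i0},\dots,x_{id}$. It then draws $m=n^5$ independent members as under $Q^\circ$, except that $T$ has distribution function
\[
t+2\sum_{r=0}^d\sqrt{h_r/n}\;x_{ir}\,g_r(t).
\]
This function is increasing for large $n$, and the marginal law is $Q^\circ$. Under any mixture of these conditional laws, the regression coefficients are zero and $F_1$ is half the distribution function of $T$. Put $V_r=n^{-1/2}\sum_ix_{ir}$. At $t_r$ we obtain
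\[
n(\tilde\theta-\theta)=\sqrt{h_r}\,V_r,\qquad\tilde\phi_i=\sqrt{h_r/n}\,(x_{ir}-\bar x_r),\qquad n\sigma^2=h_r+O(n^{-4}).
\]
In particular $\sum_i\tilde\phi_i^2\le h_r$, and the error in \eqref{lim} is $O_p(n^{-2})$.

Let $q_n=\Phi^{-1}\{1-\alpha/(4d)\}$, so that $q_n^2\sim\frac12\log n$. We bound $\hat c$ by a union bound, giving probability $\alpha/2$ to the points $t_1,\dots,t_d$. In the Hall--Wellner case, $t_0$ contributes a vanishing probability, because $hq_n^2/h_0\to\infty$. It follows that, with probability tending to one, the half-width of either band at each of $t_1,\dots,t_d$ is at most
\[
\sqrt h\,q_n(1+n^{-1/2})/n.
\]

Choose $\lambda_n\to0$ with $\lambda_nq_n/\sqrt h\to\infty$. Take $P_n'$ from Lemma~\ref{l5} with $w=\lambda_n/n$, $v_0=c_0w$ and $v_1=0$. Under $P_n'$, we still have $n\sigma^2\sim h_r$ uniformly on $\cV_n$. Its cumulative incidence function is $\frac12\{1-(1-t)^{\exp(v_0)}\}$, which exceeds that of $P_n$ by at least $c\lambda_n/n$ on $[1/4,1/2]$.

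Put $\varrho_n=c\lambda_n/(2\sqrt h)$, so that $\varrho_n\to0$ and $q_n\varrho_n\to\infty$. Under $P_n$, outside an event of vanishing probability, the band can contain the new curve only if $V_r\ge-q_n+\varrho_n$ for all $1\le r\le d$. Cram\'er's moderate deviation theorem for random signs states that $\Pr(V_1<-x)\sim\Phi(-x)$ for $0\le x=o(n^{1/6})$. Hence
\[
d\Pr(V_1<-q_n+\varrho_n)\sim d\,\Phi(-q_n+\varrho_n)\ge\frac\alpha4\exp(q_n\varrho_n-\varrho_n^2/2)\to\infty.
\]
The $V_r$ are independent, so the probability under $P_n$ that the band contains the new curve tends to zero. The laws of the samples under $P_n$ and $P_n'$ are within $\lambda_n\to0$ in total variation. The coverage under $P_n'$ therefore tends to zero, which completes the proof.

\end{document}
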